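\documentclass{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Convolutional networks with large filters]{Large deviations and feature learning in convolutional Bayesian neural networks with large filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

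\begin{abstract}
For a fixed training set and a diverging number of channels, a Bayesian convolutional network is lazy even at the level of large deviations: its covariance has the same rate function under the prior and the posterior. We study nonlinear networks with $L\ge2$ hidden layers in which the filter size $N$ and the number of observations $P$ diverge, with any number $n\le N^{1-\delta}$ of channels. For stationary Gaussian inputs and $N^\delta\le P\le n(N/n)^{1/L}N^{-\delta}$, we prove large deviation principles for the covariance under the prior and the posterior, together with a variational formula for the evidence and the predictor. The scaling is the standard one and the likelihood is not tempered, yet the posterior learns features. With filters of full size, the degree-$p$ part of a target depending on finitely many Fourier modes is learned, under explicit nondegeneracy conditions, at $P\approx n(N/n)^{p/(pL+1)}$, whereas rotation-invariant kernels need $P\approx N^p$. For harmonic targets we compute the exact learning curve, which has a first-order transition at each of these scales.
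\end{abstract}

\maketitle

\section{Introduction}

Convolutional neural networks (CNNs) apply the same filters at every position of an image. With Gaussian weights and infinitely many channels they become Gaussian processes \cite{GRA,Novak}; see \cite{BD} for other weights. This limit loses the defining feature of the architecture. In the absence of pooling, the limiting process is the same with or without weight sharing \cite{Novak}, and its covariance does not adapt to the data.

Large deviation theory offers a way to look past the Gaussian limit. For fully connected networks, large deviation principles (LDPs) were obtained in \cite{ABH,MPPTT,MPT,Vogel}. In that setting the training set is fixed, and the data affect the rate function only after the output is rescaled or the likelihood is tempered \cite{ABH,PTZ}. For diverging sample sizes, results are available for linear networks \cite{BGIPR}, for weakly nonlinear ones \cite{HZ}, and in a Bayes-optimal regime where a deep network reduces to a generalized linear model \cite{Camilli}.

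For CNNs, Bassetti, De Palma and Ladelli \cite{BDL} proved an LDP for the covariance as the number of channels diverges. They showed that finitely many observations leave the rate function unchanged, and listed diverging sample sizes among the open directions. Theories of feature learning in nonlinear Bayesian CNNs have been proposed in the physics literature \cite{Aiudi,EWA,RDR}. They rest on Gaussian or Wishart approximations, or on scaling arguments.

The purpose of this paper is to determine \emph{the posterior of a deep nonlinear CNN, in the standard scaling, in a regime where weight sharing makes it learn features}. We let the filter size $N$ diverge together with the sample size $P$. The number $n$ of channels may be bounded or may grow almost as fast as $N$.

The mechanism is a resonance. Multiplying one Fourier coefficient of a filter by a large factor costs very little prior probability compared with the number of neurons affected. When all layers amplify the same frequency, the gains multiply while the costs add. We prove that such linear amplification, followed by one smoothed nonlinearity, accounts for all deviations of probability $e^{-O(P)}$.

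The main results are the following.
\begin{enumerate}
\item An LDP for the covariance under the prior, at every speed in a polynomial range (\textbf{Theorem~\ref{thm:prior}}).
\item An LDP under the posterior, with a data-dependent rate function, and a variational formula for the evidence and the predictor, for arbitrary labels with bounded fourth moment (\textbf{Theorem~\ref{thm:post}}).
\item A polynomial staircase. With $L$ hidden layers, degree $p$ cannot be learned before
\begin{equation}\label{Pp}
P_p:=n\,(N/n)^{p/(pL+1)}
\end{equation}
observations, and Fourier-sparse targets attain this bound (\textbf{Theorem~\ref{thm:stair}}).
\item An LDP for the output, without rescaling, with explicit speed and rate $|t|^{2/(pL+1)}$, and exact learning curves with first-order transitions (\textbf{Theorems~\ref{thm:output} and \ref{thm:sharp}}).
\end{enumerate}
For two hidden layers and boundedly many channels the thresholds are $N^{1/3},N^{2/5},N^{3/7},\dots$, to be compared with $N,N^2,N^3,\dots$ for rotation-invariant kernels \cite{GMMM}. By \eqref{Pp}, depth lowers every threshold and additional channels raise it. We are not aware of an earlier rigorous learning curve, outside the kernel regime, for a deep nonlinear Bayesian CNN in this scaling.

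Several earlier ideas are close to ours. Gunasekar, Lee, Soudry and Srebro \cite{GLSS} showed that in a \emph{linear} CNN with full filters the Euclidean norm of the weights induces an $\ell_{2/(L+1)}$ penalty on Fourier coefficients. This is the case $p=1$ of our rate function. Rubin, Davidovich and Ringel \cite{RDR} bound sample complexity from below through the prior probability of aligning with the target, and argue heuristically that amplifying a feature also amplifies its powers. First-order transitions of shallow fully connected networks are predicted by the replica method in \cite{TwoFluid}. Benefits of weight sharing for other estimators are proved in \cite{Lahoti,Waber,WW}. On the technical side, we use the isoperimetric approach to Gaussian large deviations \cite{Ledoux}, the description of deviations by translations \cite{Augeri}, and coverings by convex sets \cite{CD}. That the unlearned part of a kernel acts as additional noise is familiar from \cite{GMMM}.

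Section~\ref{sec:setting} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:structure} proves the decomposition of the covariance on which everything rests. The remaining proofs are in Section~\ref{sec:proofs} and in the Appendix.

\section{Convolutional networks with large filters: setting of the problem}\label{sec:setting}

Pixels are indexed by a finite abelian group $\Lambda$ of order $N$, for instance a discrete torus. A \emph{field} with $C$ channels is an element of $\R^{C\times\Lambda}$. We use the following notation:
\begin{itemize}
\item $L$ is the number of hidden layers, and $\sigma:\R\to\R$ is the activation, applied entrywise;
\item $C_1,\dots,C_L$ are the numbers of channels, and $C_0=C_{L+1}=1$;
\item $\CM_\ell\subset\Lambda$ is the mask of layer $\ell=0,\dots,L$, and $M_\ell=|\CM_\ell|$;
\item $\lambda_0,\dots,\lambda_L>0$ are the prior precisions;
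\item $\iota\in\{0,1\}$ indicates whether patches are centered; we put $\iota_0=0$ and $\iota_\ell=\iota$ for $\ell\ge1$.
\end{itemize}
The normalized patch at the origin of a field $\phi$ with $C_\ell$ channels is
\[
D_\ell\phi:=\frac1{\sqrt{\lambda_\ell C_\ell M_\ell}}
\Big[\phi_c(m)-\frac{\iota_\ell}{M_\ell}\sum_{m'\in\CM_\ell}\phi_c(m')\Big]_{c\le C_\ell,\ m\in\CM_\ell}.
\]
Filters $w_\ell=(w_{\ell,c})_{c\le C_{\ell+1}}$, with $w_{\ell,c}\in\R^{C_\ell\times\CM_\ell}$, define the operator
\[
(W_\ell\phi)_c(i):=\langle w_{\ell,c},D_\ell\,\phi(i+\cdot)\rangle .
\]
Filters named $b_\ell$ or $\theta_\ell$ define operators $B_\ell$ or $\Theta_\ell$ in the same way. Given hidden weights $w=(w_0,\dots,w_{L-1})$, a readout $a\in\R^{C_L\times\CM_L}$ and an input $x\in\R^\Lambda$, the pre-activations and the output are
\begin{equation}\label{net}
h_w^1=W_0x,\qquad h_w^{\ell+1}=W_\ell\,\sigma(h_w^\ell),\qquad
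f(x)=\langle a,\Phi_w(x)\rangle,\quad \Phi_w(x):=D_L\sigma(h^L_w).
\end{equation}
This is a network of the class considered in \cite{BDL}, with stride one and scalar output.

\subsection{Examples}

\begin{example}[Full filters]
If $\CM_\ell=\Lambda$ for all $\ell$, we speak of \emph{full masks}. With $\iota=0$, the network consists of $L$ circular convolutions and a dense readout. It is the architecture of \cite{GLSS} with a nonlinearity after each convolution.
\end{example}

\begin{example}[Square filters on a large image]
With $m\times m$ filters, the output depends only on a square of side at most $(L+1)m$. We may therefore take for $\Lambda$ the torus of that side, so that $M_\ell=N/(L+1)^2$. The choice $\iota=1$ amounts to using filters of zero sum after the first layer.
\end{example}

\subsection{Conditional Gaussian structure}

\begin{assumption}[Gaussian prior]\label{A:prior}
The entries of $w$ and $a$ are independent standard Gaussian variables. The law of $w$ is denoted by $\gamma$.
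\end{assumption}

Let $\chi_k$ be the characters of $\Lambda$, indexed additively by frequencies $k$, and let $\hat x(k)=N^{-1/2}\sum_ix(i)\overline{\chi_k(i)}$.

\begin{assumption}[Inputs]\label{A:input}
The input $x$ is a centered stationary Gaussian field with $\E x(0)^2=1$. Its spectral density $\rho_k=\E|\hat x(k)|^2$ is bounded above and below by positive constants.
\end{assumption}

The space $L^2$ always refers to the law of $x$. Given $w$, the output is a centered Gaussian process with covariance
\[
K_w(x,x')=\langle\Phi_w(x),\Phi_w(x')\rangle ,
\]
which we also regard as an operator on $L^2$.

\subsection{The effective network}

\begin{assumption}[Activation]\label{A:act}
The function $\sigma$ is Lipschitz and not constant. If $\iota=0$, it is odd.
\end{assumption}

Let $Z$ be a standard Gaussian variable, and define
\[
q_1=\lambda_0^{-1},\qquad q_{\ell+1}=\lambda_\ell^{-1}\Var\sigma(\sqrt{q_\ell}Z),\qquad
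\psi_\ell(t)=\E\sigma(\sqrt{q_\ell}Z+t)-\E\sigma(\sqrt{q_\ell}Z).
\]
All $q_\ell$ are positive. Each $\psi_\ell$ is smooth, with bounded derivatives of every positive order. Put
\[
\kappa_\ell=\psi_\ell'(0),\qquad \Gamma=\kappa_1\cdots\kappa_{L-1},\qquad \psi=\psi_L .
\]
The \emph{effective network} with hidden weights $\theta$ and readout $a$ is
\begin{equation}\label{eff}
u_\theta=\Gamma\,\Theta_{L-1}\cdots\Theta_0\,x,\qquad \Psi_\theta(x)=D_L\psi(u_\theta),\qquad g_{\theta,a}(x)=\langle a,\Psi_\theta(x)\rangle .
\end{equation}
It is a linear CNN followed by a single smoothed nonlinearity. Its covariance is $\bar K_\theta(x,x')=\langle\Psi_\theta(x),\Psi_\theta(x')\rangle$.

\section{Main results}\label{sec:main}

Assumptions \ref{A:prior}--\ref{A:act} and the following one are in force from now on.

\begin{assumption}[Large filter limit]\label{A:lim}
The depth $L\ge2$, $\sigma$, $\iota$ and the $\lambda_\ell$ are fixed, and $N\to\infty$. We have $M_\ell\asymp N$ and $C_1,\dots,C_L\asymp n$. For some $\delta>0$, the integers $n=n(N)$ and $P=P(N)$ satisfy
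\[
1\le n\le N^{1-\delta},\qquad N^\delta\le P\le n\,(N/n)^{1/L}N^{-\delta}.
\]
\end{assumption}

Every threshold \eqref{Pp} with $p\ge1$ lies in this range, after decreasing $\delta$ if necessary.

\subsection{Large deviations for the covariance}

A sample of size $P$ is sensitive to eigenvalues of the covariance of order $1/P$. We therefore compare covariances by the metric
\[
d(K,K')=\sqrt P\sup_{\|e\|_{L^2}=1}\big|\langle e,Ke\rangle^{1/2}-\langle e,K'e\rangle^{1/2}\big| .
\]
Since the space depends on $N$, we state the LDP through balls and level sets, as in \cite{FW}. Let
\[
I(\theta)=\|\theta\|^2/(2P).
\]
In the first theorem there are no data, and $P$ is only the speed.

\begin{theorem}[LDP under the prior]\label{thm:prior}
Fix $\eta,R>0$. For all large $N$,
\begin{align*}
&\gamma\{w: d(K_w,\bar K_\theta)\le\eta\}\ge e^{-P(I(\theta)+\eta)}\quad\text{for every $\theta$ with $I(\theta)\le R$},\\
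&\gamma\{w: d(K_w,\bar K_\theta)>\eta\text{ for all $\theta$ with }I(\theta)\le R\}\le e^{-P(R-\eta)}.
\end{align*}
\end{theorem}

\subsection{LDP under the posterior distribution}

\begin{assumption}[Data]\label{A:data}
The pairs $(x_\mu,y_\mu)_{\mu\le P}$ are independent copies of a pair $(x,y)$, where $x$ is as in Assumption~\ref{A:input} and $\sup_N\E y^4<\infty$.
\end{assumption}

We write $f^*(x)=\E[y|x]$. The likelihood is Gaussian with a fixed precision $\beta>0$. The evidence is
\[
\mathcal Z=\E_{w,a}\Big[(\beta/2\pi)^{P/2}e^{-\frac\beta2\sum_\mu(y_\mu-f(x_\mu))^2}\Big].
\]
Let $\gamma_{\rm post}$ be the posterior law of $w$, let $\hat f_w$ be the posterior mean of $f$ given $w$, and let $\hat f=\int\hat f_w\,d\gamma_{\rm post}$ be the Bayes predictor. Define
\begin{equation}\label{F}
\tau^2=\beta^{-1}+q_{L+1},\qquad
F(\theta,a)=\frac{\|\theta\|^2+\|a\|^2}{2P}+\frac{\E\,(y-g_{\theta,a}(x))^2}{2\tau^2},\qquad F_*=\min F,
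\end{equation}
and $J(\theta)=\min_aF(\theta,a)-F_*$. Carrying out the quadratic minimization gives
\[
J(\theta)=I(\theta)+\tfrac12\big\langle f^*,(\tau^2+P\bar K_\theta)^{-1}f^*\big\rangle+\text{const}.
\]

\begin{theorem}[LDP under the posterior]\label{thm:post}
Let Assumption~\ref{A:data} hold and fix $\eta,R>0$. Each of the following holds with probability tending to one over the data.
\begin{enumerate}
\item[(i)] $\big|-\frac1P\log\mathcal Z-\frac12\log(2\pi\tau^2)-F_*\big|\le\eta$.
\item[(ii)] For any given deterministic sequence $\theta$ with $J(\theta)\le R$,
\[
\gamma_{\rm post}\{w:d(K_w,\bar K_\theta)\le\eta\}\ge e^{-P(J(\theta)+\eta)} .
\]
\item[(iii)] For every $w$ outside a set of posterior probability at most $e^{-P(R-\eta)}$, there is $(\theta,a)$ with
\[
F(\theta,a)\le F_*+R,\qquad d(K_w,\bar K_\theta)\le\eta,\qquad \|\hat f_w-g_{\theta,a}\|_{L^2}\le\eta .
\]
\item[(iv)] $\hat f$ is within $L^2$-distance $\eta$ of the convex hull of $\{g_{\theta,a}:F(\theta,a)\le F_*+\eta\}$.
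\end{enumerate}
\end{theorem}

Parts (ii) and (iii) form an LDP with rate $J$. Bayesian inference in the network \eqref{net} is thus equivalent to minimizing the population risk of the network \eqref{eff} with weight decay. The random part of the weights survives only through the gain $\Gamma$, the smoothing of $\sigma$ and the extra noise $q_{L+1}$.

\subsection{The polynomial staircase}

Let $\mathsf P_{\le p}$ be the orthogonal projection of $L^2$ onto the polynomials of degree at most $p$.

\begin{theorem}[Staircase]\label{thm:stair}
Let Assumption~\ref{A:data} hold, fix $p\ge0$, and suppose that $P\le P_{p+1}N^{-\delta}$.
\begin{enumerate}
\item[(i)] $\|\hat f-\mathsf P_{\le p}\hat f\|_{L^2}\to0$ in probability. If $p=0$, then $\|\hat f\|_{L^2}\to0$ in probability.
\item[(ii)] Suppose also that $p\ge1$, $P\ge P_pN^\delta$, the masks are full and $\Gamma\ne0$. Let $f^*$ depend only on $(\hat x(k))_{k\in S_0}$, where $S_0=-S_0$ has at most $m$ elements and $m$ is fixed. Let $C_L$ exceed a constant depending only on $m$ and $p$. Assume one of the following:
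\begin{itemize}
\item $\iota=0$, $f^*$ is odd, and $\psi^{(j)}(0)\neq0$ for all odd $j\le p$;
\item $\iota=1$, $0\notin S_0$, $\sum_if^*(x(i+\cdot))=0$, and $\psi^{(j)}(0)\ne0$ for $1\le j\le p$.
\end{itemize}
Then $\|\hat f-\mathsf P_{\le p}f^*\|_{L^2}\to0$ in probability.
\end{enumerate}
\end{theorem}

The symmetry required of $f^*$ in (ii), oddness or zero average over translations, is shared by every function that the network computes.

\subsection{LDP for the network output and sharp thresholds}

In this subsection the masks are full. For a frequency $k$ with $2k\ne0$, the variable $z_k=\hat x(k)/\sqrt{\rho_k}$ is a standard complex Gaussian, and
\[
e_{k,p}(x)=\sqrt{2/p!}\;\re z_k^p
\]
is a unit vector of $L^2$. When $\Gamma\psi^{(p)}(0)\ne0$, set
\begin{equation}\label{speed}
\zeta_p=\frac2{pL+1},\qquad
v_{k,p}=(pL+1)\bigg[\frac{p!\,\lambda_LC_L}{2\,p^{pL}\,\psi^{(p)}(0)^2}
\Big(\frac{N\prod_{\ell=0}^{L-1}\lambda_\ell C_\ell}{\rho_k\Gamma^2}\Big)^{p}\bigg]^{\frac1{pL+1}}.
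\end{equation}
Note that $v_{k,p}\asymp P_p$. Frequencies may depend on $N$.

\begin{theorem}[LDP for the output]\label{thm:output}
Fix $p\ge1$ with $\Gamma\psi^{(p)}(0)\ne0$, and let $k$ have order larger than $2p$. Under the prior, $\langle f,e_{k,p}\rangle_{L^2}$ satisfies an LDP on $\R$ with speed $v_{k,p}$ and good rate function $|t|^{\zeta_p}$.
\end{theorem}

Fix degrees $p_1,\dots,p_m\ge1$ with $\Gamma\psi^{(p_i)}(0)\ne0$. Call frequencies $k_1,\dots,k_m$ \emph{unrelated} if $\sum_ij_ik_i\ne0$ for all integers $j_i$ with $0<\sum_i|j_i|\le2\max_ip_i$. We abbreviate $e_i=e_{k_i,p_i}$, $v_i=v_{k_i,p_i}$ and $\zeta_i=\zeta_{p_i}$. The $e_i$ are then orthonormal.

\begin{theorem}[Exact learning curve]\label{thm:sharp}
Let Assumption~\ref{A:data} hold with $f^*=\sum_{i\le m}t_i^*e_i$, where the frequencies are unrelated and the $t_i^*>0$ are fixed. Suppose that $P/v_i\to\alpha_i\in[0,\infty]$, with $\alpha_i$ different from
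\[
\alpha_i^c=(2-\zeta_i)\,\tau^2\Big(1-\frac1{p_iL}\Big)^{\zeta_i-1}(t_i^*)^{\zeta_i-2}.
\]
Then $\|\hat f-\sum_it_ie_i\|_{L^2}\to0$ in probability. Here $t_i=0$ if $\alpha_i<\alpha_i^c$, and otherwise $t_i$ is the largest solution of
\[
t+\zeta_i\tau^2\alpha_i^{-1}\,t^{\zeta_i-1}=t_i^* .
\]
At $\alpha_i^c$, the learned fraction $t_i/t_i^*$ jumps from $0$ to $1-1/(p_iL)$.
\end{theorem}

The size of the jump does not depend on the activation, the noise or the number of channels. The map $t_i^*\mapsto t_i$ is the thresholding rule of bridge regression \cite{KF}.

\begin{remark}[Standard activations]
If $\sigma$ is monotone, then $\Gamma\ne0$. For $\sigma=\operatorname{erf}$ one has $\psi^{(p)}(0)\ne0$ for every odd $p$. For the ReLU this holds for $p=1$ and every even $p$.
\end{remark}

\subsection{Comparison with the infinite-channel and fully connected limits}

Take full masks, $\iota=0$ and white inputs, and let the number of channels diverge at fixed $N$. By the covariance recursion of \cite{BDL,Novak}, the limiting covariance is that of a fully connected network, and it is invariant under $O(N)$. The predictor of the limiting process lies in a random subspace of $L^2$ of dimension at most $P$, whose law is $O(N)$-invariant.

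Now $e_{k,p}$ is a homogeneous harmonic polynomial of degree $p$, and these polynomials form an irreducible representation of dimension $\sim N^p/p!$. By Schur's lemma, the mean squared projection of $e_{k,p}$ on the subspace is $O(P/N^p)$. So the Gaussian process cannot learn $e_{k,p}$ from $o(N^p)$ observations, a known obstruction \cite{GMMM}. By Theorem~\ref{thm:sharp}, the CNN with $n$ channels learns it as soon as $P\gg P_p$, and $P_p=o(N)$ for every $p$.

\section{The structure of the covariance}\label{sec:structure}

We write $A\lesssim B$ if $A\le(\log N)^KB$ for some constant $K$ and all large $N$. The constant may depend on those in the assumptions and in the hypotheses of the statement at hand, but never on the particular weights. Terms $o(1)$ are uniform in the same sense. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. We use Gaussian concentration, the Gaussian Poincar\'e inequality and other standard inequalities as found in \cite{BLM,Vershynin}.

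The relevant scales are
\[
s=\max\{1,\sqrt{P/n}\},\qquad s_\ell=\sqrt n\,s^\ell,\qquad\eps=s_L/\sqrt N .
\]
Here $s$ is the gain that one layer can acquire at cost $P$, and $s_\ell$ is the size of the amplified signal at layer $\ell$. Assumption~\ref{A:lim} gives
\begin{equation}\label{scales}
\eps\le N^{-\delta/2},\quad \sqrt P\le s_1\le\eps\sqrt N,\quad P^2\le nN,\quad s_\ell^2/\sqrt N\le s_{\ell-1}\ \ (1\le\ell<L).
\end{equation}
Moreover $\|D_0\|\lesssim N^{-1/2}$, and $\|D_\ell\|\lesssim(nN)^{-1/2}$ for $\ell\ge1$. Hence
\begin{equation}\label{HS}
\|\theta\|\lesssim\sqrt P\quad\Longrightarrow\quad\|\Theta_0\|_F\lesssim s_1,\qquad\|\Theta_\ell\|_F\lesssim s\quad(\ell\ge1).
\end{equation}
We also need the seminorm
\[
\tn w=\max\{\|W_0\|/s_0,\|W_1\|,\dots,\|W_{L-1}\|\}.
\]

A \emph{convolution} is a linear map $A$ between fields that commutes with translations. Its matrix symbol is defined by $A(\xi\chi_k)=(\hat A(k)\xi)\chi_k$. One has $\|A\|=\max_k\|\hat A(k)\|$ and $\|A\|_F^2=\sum_k\|\hat A(k)\|_F^2$, and every row of $A$ has norm at most $\|A\|_F/\sqrt N$.

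Let $\CE=\{x:\max_k|\hat x(k)|\le\log N\}$. The probability of its complement decays faster than any power of $N$. For a vector-valued function $U(x)$, we write $U=O_*(\eta)$ if $\|U\|1_{\CE}$ has sub-Gaussian norm $\lesssim\eta$. Three facts will be used repeatedly.

\begin{enumerate}
\item[(F1)] For a convolution $A$ acting on $x$, one has $\|Ax\|\lesssim\|A\|_F$ on $\CE$ and in each $L^r$. The sub-Gaussian norm of $\|Ax\|_\infty$ is $\lesssim\|A\|_F/\sqrt N$. Hence the entrywise square of $Ax$ is $O_*(\|A\|_F^2/\sqrt N)$.
\item[(F2)] Let $U$ be a centered $\kappa$-Lipschitz function of a Gaussian vector with bounded covariance operator. For any matrix $A$, the sub-Gaussian norm of $\|AU\|$ is $O(\kappa\|A\|_F)$. Indeed, the Poincar\'e inequality bounds its mean and concentration bounds its fluctuations.
\item[(F3)] If $U=O_*(\eta)$, then $\sum_{\mu\le P}\|U(x_\mu)\|^21_\CE(x_\mu)\lesssim P\eta^2$ with probability at least $1-N^{-P}$, by the exponential Markov inequality. Also $\|U\|_{L^2}\lesssim\eta$, provided that $\|U\|_{L^4}$ and $1/\eta$ are polynomially bounded, as they always are below.
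\end{enumerate}

Finally, the derivatives $\partial_t^2$ and $\partial_\nu\partial_t$ of $\E\sigma(\nu Z+t)$ are bounded when $\nu$ is bounded away from zero. So, for $\nu$ near $\sqrt{q_\ell}$ and all $t$,
\begin{equation}\label{taylor}
\E\sigma(\nu Z+t)-\E\sigma(\nu Z)=\psi_\ell(t)+O(|\nu-\sqrt{q_\ell}|\,|t|),\qquad\psi_\ell(t)=\kappa_\ell t+O(t^2).
\end{equation}

The first lemma describes typical weights. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:typical}
There is a compact set $G$ of hidden weights, with $\gamma(G)\ge1/2$, such that every $b\in G$ satisfies:
\begin{enumerate}
\item[(a)] $\tn b\lesssim1$. In particular, $h_b^\ell$ and $\Phi_b$ are Lipschitz in $x$, with constants $\lesssim s_0$ and $\lesssim N^{-1/2}$ respectively.
\item[(b)] There are numbers $\bar\sigma_\ell$, equal to zero if $\iota=0$, such that for all $1\le\ell\le L$ and all $c,i,t$,
\[
\big|\E_x\sigma(h^\ell_{b,c}(i)+t)-\bar\sigma_\ell-\psi_\ell(t)\big|\lesssim N^{-1/2}+\sqrt{n/N}\,|t| .
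\]
\item[(c)] $\big|\|h^1_{b,c}(i)\|_{L^2}-\sqrt{q_1}\big|\lesssim N^{-1/2}$ for all $c,i$, and $\big|\|\Phi_b\|_{L^2}-\sqrt{q_{L+1}}\big|\lesssim\sqrt{n/N}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $\|\theta\|,\|a\|\lesssim\sqrt P$. The entries of $u_\theta$ are centered Gaussian variables of variance $\lesssim\eps^2$, and $\|\Psi_\theta\|\lesssim\eps/\sqrt n$ on $\CE$ and in $L^2$. For fixed $j\ge1$, the function $g_{\theta,a}$ is within $L^2$-distance $\lesssim s\eps^j$ of a polynomial of degree less than $j$ that vanishes at the origin.
\end{lemma}

\begin{proof}
By \eqref{HS}, $u_\theta=Ax$ for a convolution with $\|A\|_F\lesssim s_L$. The first two claims follow from (F1). Replace $\psi$ by its Taylor polynomial of degree $j-1$. This changes $g_{\theta,a}$ by at most a constant times $\|a\|\|D_L\|\|u_\theta\|_\infty^{j-1}\|u_\theta\|$, whose $L^2$ norm is $\lesssim s_1(nN)^{-1/2}\eps^{j-1}s_L=s\eps^j$.
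\end{proof}

The next result is the key step. It says that shifting typical weights by $\theta$ adds the features of the effective network to an incoherent background. The error is $o(P^{-1/2})$, although the added features can be much larger than $P^{-1/2}$. For a vector-valued $U(x)$, let $\|U\|_{\rm op}$ be the norm of the operator $a\mapsto\langle a,U(\cdot)\rangle\in L^2$. Its Hilbert--Schmidt norm is $\|U\|_{L^2}$.

\begin{proposition}\label{prop:dec}
Let $b\in G$ and $w=b+\theta$. Suppose that $\|\theta\|,\|\vartheta\|\lesssim\sqrt P$ and $\tn{\theta-\vartheta}\lesssim1$. There are a projection $\Pi$ onto a symmetric set of frequencies and a function $r(x)$ such that, with $\tilde\Psi(x)=\Psi_\theta(\Pi x)$:
\begin{enumerate}
\item[(a)] $\Phi_w=\tilde\Psi+r+O_*(\eps/\sqrt P)$ and $\tilde\Psi=\Psi_\vartheta+O_*(\eps/\sqrt P)$;
\item[(b)] given $\Pi x$, the vector $r$ is centered and is a Lipschitz function of $\Pi^\perp x$ with constant $\lesssim N^{-1/2}$;
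\item[(c)] $\|r-\Phi_b\|\lesssim\eps$ on $\CE$.
\end{enumerate}
Consequently,
\begin{equation}\label{opclose}
d(K_w,\bar K_\vartheta)\le\sqrt P\,\|\Phi_w-\Psi_\vartheta\|_{\rm op}\lesssim\eps .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: signal and background.} Let $\Pi$ project onto $S=\{k:\|\hat\Theta_0(k)\|>s_0\}$. By \eqref{HS}, $|S|\lesssim s^2$, and by construction $\|\Theta_0\Pi^\perp\|\le s_0$. Stationarity makes $\Pi x$ and $\Pi^\perp x$ independent. Put
\[
h^\ell=h_w^\ell(x),\qquad\bar h^\ell=h_b^\ell(\Pi^\perp x),\qquad u^1=\Theta_0\Pi x,\qquad u^{\ell+1}=\kappa_\ell\Theta_\ell u^\ell,
\]
and $\Delta^\ell=h^\ell-\bar h^\ell-u^\ell$. By (F1) and Lemma~\ref{lem:typical}(a), on $\CE$ and in $L^2$,
\begin{equation}\label{basic}
\|u^\ell\|\lesssim s_\ell,\qquad\|\bar h^\ell-h_b^\ell(x)\|\lesssim s_0\|\Pi x\|\lesssim s_1,\qquad
\|\Delta^1\|=\|B_0\Pi x+\Theta_0\Pi^\perp x\|\lesssim s_1 .
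\end{equation}
We shall prove that
\begin{equation}\label{claim}
\Delta^\ell=O_*(s_{\ell-1})\qquad(2\le\ell\le L),
\end{equation}
using the identity
\begin{equation}\label{rec}
\Delta^{\ell+1}=B_\ell\big[\sigma(h^\ell)-\sigma(\bar h^\ell)\big]+\Theta_\ell\big[\sigma(h^\ell)-\kappa_\ell u^\ell\big].
\end{equation}
Fields that are constant in space can be discarded below. If $\iota=1$ they are annihilated by $D_\ell$ and $\Theta_\ell$ for $\ell\ge1$. If $\iota=0$, those that occur vanish because $\sigma$ is odd.

\emph{Step 2: expansion of one layer.} Let
\[
r^\ell=\sigma(\bar h^\ell+u^\ell)-\E[\sigma(\bar h^\ell+u^\ell)\mid\Pi x].
\]
Given $\Pi x$, this is a centered function of $\Pi^\perp x$ with Lipschitz constant $\lesssim s_0$. In the conditional expectation $u^\ell$ is frozen. Replace the law of $\bar h^\ell$ by that of $h_b^\ell$, using \eqref{basic}, and then apply Lemma~\ref{lem:typical}(b) entrywise. On $\CE$ this gives
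\begin{equation}\label{mean}
\big\|\E[\sigma(\bar h^\ell+u^\ell)\mid\Pi x]-\bar\sigma_\ell-\psi_\ell(u^\ell)\big\|\lesssim s_1+\sqrt n+\sqrt{n/N}\,s_\ell\lesssim s_1 .
\end{equation}
Thus, whenever \eqref{claim} holds at a level $\ell\ge2$,
\begin{equation}\label{exp}
\sigma(h^\ell)=\bar\sigma_\ell+\psi_\ell(u^\ell)+r^\ell+O_*(s_{\ell-1}).
\end{equation}

\emph{Step 3: the case $\ell=2$ of \eqref{claim}.} Take $\ell=1$ in \eqref{rec}. The first term is $O_*(s_1)$ by \eqref{basic}. For the second we need more precision than in Step 2, and we use that $h^1$ is Gaussian.

Write $h^1=v+W_0\Pi^\perp x$, where $v=W_0\Pi x$. We have
\[
\|W_0\Pi^\perp\|\lesssim s_0,\qquad\|W_0\Pi\|_F\lesssim s_1,\qquad\|W_0\Pi^\perp-B_0\|_F\lesssim s_1 .
\]
By the first bound and (F2), applied conditionally on $\Pi x$,
\[
\Theta_1\big(\sigma(h^1)-\E[\sigma(h^1)\mid\Pi x]\big)=O_*(s\,s_0)=O_*(s_1).
\]
By the third bound and Lemma~\ref{lem:typical}(c), the entries of $W_0\Pi^\perp x$ in channel $c$ have a common standard deviation $\nu_c$ with $|\nu_c-\sqrt{q_1}|\lesssim s_1/\sqrt N$. Hence \eqref{taylor} and (F1) yield
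\[
\E[\sigma(h^1)\mid\Pi x]=\big(\E\sigma(\nu_cZ)\big)_c+\kappa_1v+O_*(s_1^2/\sqrt N).
\]
The remainder is $O_*(s_0)$ by \eqref{scales}, so $\Theta_1$ maps it to $O_*(s_1)$. Finally $v-u^1=B_0\Pi x$, and $\|\Theta_1B_0\Pi\|_F\le\|\Theta_1\|_F\|B_0\|\lesssim s_1$. Altogether $\Delta^2=O_*(s_1)$.

\emph{Step 4: induction.} Assume \eqref{claim} for some $2\le\ell<L$. The first term of \eqref{rec} is $O_*(s_\ell)$. By \eqref{taylor}, (F1) and \eqref{scales},
\[
\psi_\ell(u^\ell)-\kappa_\ell u^\ell=O_*(s_\ell^2/\sqrt N)=O_*(s_{\ell-1}).
\]
By \eqref{exp}, the second term of \eqref{rec} is therefore $\Theta_\ell r^\ell+O_*(s\,s_{\ell-1})$. Since $\Theta_\ell r^\ell=O_*(s_1)$ by (F2), we get $\Delta^{\ell+1}=O_*(s_\ell)$.

\emph{Step 5: conclusion.} Set $r=D_Lr^L$, which satisfies (b). Apply $D_L$ to \eqref{exp} with $\ell=L$. Since
\[
s_{L-1}/\sqrt{nN}=\eps/s_1\le\eps/\sqrt P,
\]
this gives the first part of (a).

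Let $\Theta'_\ell$ be the operators of $\vartheta$. Then $\|\Theta_0\Pi-\Theta_0'\|\lesssim s_0$, and $\|\Theta_\ell-\Theta'_\ell\|\lesssim1$ for $\ell\ge1$. Expand $\Theta_{L-1}\cdots\Theta_0\Pi-\Theta'_{L-1}\cdots\Theta'_0$ as a telescopic sum. In each term, bound the difference in operator norm and the other $L-1\ge1$ factors in Frobenius norm. The sum has Frobenius norm $\lesssim s_{L-1}$, and (F1) gives the second part of (a).

Part (c) follows from \eqref{basic} and \eqref{mean}. Lastly, (b) and the Poincar\'e inequality give $\|r\|_{\rm op}\lesssim N^{-1/2}\le\eps/\sqrt P$. With (a) and (F3), this proves \eqref{opclose}.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:prior}}

Let $\CB=\{\theta:\|\theta\|\le\sqrt P\log N\}$. Since $\gamma(G)\ge1/2$, the Gaussian isoperimetric inequality gives
\begin{equation}\label{iso}
\gamma\big((G+\CB)^c\big)\le e^{-P(\log N)^2/2}.
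\end{equation}
We have $\gamma(G+\theta)=e^{-\|\theta\|^2/2}\int_Ge^{-\langle b,\theta\rangle}d\gamma(b)$, and $\gamma\{\langle b,\theta\rangle>2\|\theta\|\}\le1/4$. Therefore
\begin{equation}\label{shift}
\gamma(G+\theta)\ge\tfrac14e^{-\|\theta\|^2/2-2\|\theta\|}.
\end{equation}

\begin{lemma}\label{lem:cover}
The set $G+\CB$ has a partition into $e^{o(P)}$ Borel sets $A_j$, with points $\vartheta_j\in\CB$, such that $\gamma(A_j)\le e^{-\|\vartheta_j\|^2/2}$ and Proposition~\ref{prop:dec} applies to every $w\in A_j$ with $\vartheta=\vartheta_j$.
\end{lemma}

\begin{proof}
We follow the usual proof of the dual Sudakov inequality \cite{LT}. Choose $t_0\lesssim1$ such that $G\subset U:=\{\tn\cdot\le t_0\}$, and let $t_1=(\log N)^2$. Take a maximal family $(\theta^j)$ in $\CB$ with mutual $\tn\cdot$-distances larger than $2t_0t_1$. The sets $\theta^j/t_1+U$ are disjoint. As $U$ is symmetric, each has measure at least $\frac12e^{-P/(2\log^2N)}$. So the family has $e^{o(P)}$ elements.

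By maximality, the closed convex sets $U_j=\theta^j+(2t_1+1)U$ cover $G+\CB$. Choose a partition with $A_j\subset U_j$, and let $\vartheta_j$ be the point of least Euclidean norm in $U_j$. Then $\vartheta_j\in\CB$ and $U_j\subset\{w:\langle w,\vartheta_j\rangle\ge\|\vartheta_j\|^2\}$, which gives the bound on $\gamma(A_j)$. If $w=b+\theta\in A_j$ with $b\in G$ and $\theta\in\CB$, then $\tn{\theta-\vartheta_j}\le\tn b+\tn{w-\vartheta_j}\lesssim1$.
\end{proof}

By \eqref{opclose} with $\vartheta=\theta$, the first set in Theorem~\ref{thm:prior} contains $G+\theta$ for large $N$. So \eqref{shift} gives the lower bound. Again by \eqref{opclose}, the second set is contained in the union of $(G+\CB)^c$ and the cells $A_j$ with $I(\vartheta_j)>R$. So \eqref{iso} and Lemma~\ref{lem:cover} give the upper bound. \qed

\subsection{The covariance on the training set}

For a vector-valued $U(x)$, let $U_X$ be the matrix with rows $U(x_\mu)$, and let $\by=(y_\mu)_\mu$. Integrating out the readout gives $\mathcal Z=\int\mathcal L_w\,d\gamma$ and $d\gamma_{\rm post}=\mathcal Z^{-1}\mathcal L_w\,d\gamma$, where
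\[
\mathcal L_w=\frac{e^{-H_w/2}}{\sqrt{\det(2\pi\Sigma_w)}},\qquad\Sigma_w=\Phi_{w,X}\Phi_{w,X}^\top+\beta^{-1},
\]
\begin{equation}\label{H}
H_w=\by^\top\Sigma_w^{-1}\by=\min_a\big\{\|a\|^2+\beta\|\by-\Phi_{w,X}a\|^2\big\}.
\end{equation}
The minimizer $\hat a$ satisfies $\hat f_w=\langle\hat a,\Phi_w\rangle$. Note that $\mathcal L_w\le(\beta/2\pi)^{P/2}$ and $\|\hat a\|^2\le H_w\le\beta\|\by\|^2$. Define
\[
\bar H_\vartheta(a)=\|a\|^2+\tau^{-2}\|\by-\Psi_{\vartheta,X}a\|^2 .
\]

\begin{lemma}\label{lem:gram}
Let $w$ and $\vartheta$ be as in Proposition~\ref{prop:dec}. Outside an event of probability $O(N^{-P})$ for the inputs, if all $x_\mu\in\CE$, then for every $\by\in\R^P$:
\begin{enumerate}
\item[(a)] $\log\det\Sigma_w=P\log\tau^2+o(P)$;
\item[(b)] $H_w\le\min_a\bar H_\vartheta(a)+o(\|\by\|^2)$;
\item[(c)] there is $a'$ with $\bar H_\vartheta(a')\le H_w+o(\|\by\|^2)$ and $\|\hat f_w-g_{\vartheta,a'}\|_{L^2}=o(\|\by\|/\sqrt P)$.
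\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_w$, $\Psi=\Psi_\vartheta$, $q=q_{L+1}$ and $r_\mu=r(x_\mu)$. We first show that, with the stated exceptions,
\begin{equation}\label{four}
\|(\Phi-\Psi-r)_X\|_F,\quad\|r_Xr_X^\top-q\|,\quad\|\Psi_Xr_X^\top\|,\quad\sqrt P\,\|r_X\Psi\|_{\rm op}\quad\text{are all }o(1).
\end{equation}
The first bound follows from Proposition~\ref{prop:dec}(a) and (F3).

For the diagonal of $r_Xr_X^\top$, Lemma~\ref{lem:typical} and concentration give
\[
\PP\big(|\|\Phi_b(x)\|-\sqrt q|>N^{-\delta/4}\big)\le\exp(-N^{1-2\delta/3}).
\]
Since $P\le N^{1-\delta}$, a union bound and Proposition~\ref{prop:dec}(c) show that $\max_\mu|\|r_\mu\|^2-q|=o(1)$.

Now condition on $(\Pi x_\mu)_\mu$. The $r_\mu$ are then centered $\kappa$-Lipschitz functions of independent standard Gaussian vectors in $\R^N$, with $\kappa\lesssim N^{-1/2}$. The Poincar\'e inequality gives $\E\|r_\mu\|^2\le N\kappa^2$. Fix a unit vector $\xi\in\R^P$. The quantity $Y=\sum_{\mu\ne\nu}\xi_\mu\xi_\nu\langle r_\mu,r_\nu\rangle$ is the average of $4\langle U,V\rangle$ over all subsets $T$ of $\{1,\dots,P\}$, where
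\[
U=\sum_{\mu\in T}\xi_\mu r_\mu,\qquad V=\sum_{\mu\notin T}\xi_\mu r_\mu .
\]
These vectors are independent, centered and $\kappa$-Lipschitz, and $\E\|V\|^2\le N\kappa^2$. For $|t|=N^{1-\delta/2}$ we have $t\kappa^2\to0$. Concentration, first for $U$ and then for $\|V\|$, gives
\[
\E e^{4t\langle U,V\rangle}\le\E e^{8t^2\kappa^2\|V\|^2}\le2e^{16t^2\kappa^4N},\qquad t^2\kappa^4N\lesssim N^{1-\delta}.
\]
By the inequalities of Jensen and Markov, $\PP(|Y|>N^{-\delta/4})\le\exp(-\frac12N^{1-3\delta/4})$. A union bound over a $\frac14$-net of the sphere with at most $9^P$ points proves the second bound in \eqref{four}.

Under the same conditioning, (F2) and the exponential Markov inequality give, with probability at least $1-2N^{-P}$,
\[
\sum_\nu\|\tilde\Psi_Xr_\nu\|^2\lesssim\frac PN\|\tilde\Psi_X\|_F^2,\qquad
P\sum_\nu\|\langle r_\nu,\tilde\Psi(\cdot)\rangle\|_{L^2}^2\lesssim\frac{P^2}N\|\tilde\Psi\|_{L^2}^2 .
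\]
By \eqref{basic}, $\|\tilde\Psi\|\lesssim\eps/\sqrt n$ on $\CE$ and in $L^2$. Both right-hand sides are therefore $\lesssim P^2\eps^2/(nN)\le\eps^2$. As $\|r_X\|=O(1)$, Proposition~\ref{prop:dec}(a) and (F3) allow us to replace $\tilde\Psi$ by $\Psi$. This completes the proof of \eqref{four}.

By \eqref{four} and Lemma~\ref{lem:poly}, $\|\Phi_X-r_X\|_F^2=o(P)$. By the Hoffman--Wielandt inequality, the $P$ singular values of $\Phi_X$ converge to $\sqrt q$ in quadratic mean. Since $t\mapsto\log(t^2+\beta^{-1})$ is Lipschitz, (a) follows.

Split any readout orthogonally as $a=a'+a''$, where $a''=r_X^\top(r_Xr_X^\top)^{-1}r_Xa$ and $r_Xa'=0$. By \eqref{four},
\begin{equation}\label{split}
\Phi_Xa=\Psi_Xa'+r_Xa''+o(\|a\|),\quad\|\Psi_Xa''\|=o(\|a\|),\quad\|g_{\vartheta,a''}\|_{L^2}=o(\|a\|/\sqrt P).
\end{equation}
Also, for every $\xi\in\R^P$,
\begin{equation}\label{ridge}
\min_{a''}\big\{\|a''\|^2+\beta\|\xi-r_Xa''\|^2\big\}=\xi^\top(r_Xr_X^\top+\beta^{-1})^{-1}\xi=(1+o(1))\,\tau^{-2}\|\xi\|^2 .
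\end{equation}
For (b), let $a'$ be the first component of the minimizer of $\bar H_\vartheta$. Let $a''$ be optimal in \eqref{ridge} for $\xi=\by-\Psi_Xa'$, and insert $a'+a''$ in \eqref{H}. For (c), let $a'$ be the first component of $\hat a$, and bound \eqref{H} from below by \eqref{ridge}. In both cases the readouts and the residuals have norm $O(\|\by\|)$, so the errors in \eqref{split} contribute $o(\|\by\|^2)$. The bound on $\hat f_w-g_{\vartheta,a'}$ follows from \eqref{opclose} and the last part of \eqref{split}.
\end{proof}

\subsection{A uniform lower bound for the empirical risk}

\begin{lemma}\label{lem:ulln}
Fix $\eta,R>0$. With probability tending to one, for all points $\vartheta_j$ of Lemma~\ref{lem:cover} and all $\|a\|\le R\sqrt P$,
\[
P^{-1}\|\by-\Psi_{\vartheta_j,X}a\|^2\ge\min\big\{\E(y-g_{\vartheta_j,a})^2,R\big\}-\eta .
\]
\end{lemma}

\begin{proof}
Let $\phi_T(t)=\min\{t^2,T\}$, and let $Y_j$ be the supremum over $\|a\|\le R\sqrt P$ of
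\[
\E\phi_T(y-g_{\vartheta_j,a})-\frac1P\sum_\mu\phi_T\big(y_\mu-g_{\vartheta_j,a}(x_\mu)\big).
\]
Symmetrization and the contraction inequality give $\E Y_j\le4\sqrt T\,R\,\|\Psi_{\vartheta_j}\|_{L^2}=o(1)$. By the bounded differences inequality, $\PP(Y_j>\eta/2)\le e^{-cP}$ with $c=c(\eta,T)>0$. There are only $e^{o(P)}$ indices, so $\max_jY_j\le\eta/2$ with probability tending to one.

It remains to choose $T$. By Lemma~\ref{lem:poly}, $g_{\vartheta_j,a}$ is $o(1)$-close in $L^2$ to a polynomial $\pi$ whose degree is bounded by a constant $j_0$. Hypercontractivity \cite{Janson} gives $\|\pi\|_{L^4}\le3^{j_0/2}\|\pi\|_{L^2}$. Hence $V=y-\pi$ satisfies $\|V\|_4\le C(1+\|V\|_2)$. The variable $V'=V\min\{1,\sqrt R/\|V\|_2\}$ then has $\|V'\|_4\le C(1+\sqrt R)$, and
\[
\E\phi_T(V)\ge\E V'^2-\frac{\E V'^4}T\ge\min\{\E V^2,R\}-\frac{C^4(1+\sqrt R)^4}T .
\]
Take $T$ so large that the last fraction is below $\eta/4$. Replacing $\pi$ by $g_{\vartheta_j,a}$ changes both sides by $o(1)$.
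\end{proof}

\subsection{Proof of Theorem \ref{thm:post}}

With probability tending to one, all $x_\mu$ lie in $\CE$ and $\|\by\|^2\le CP$ for a constant $C$. We work on this event. Note that $F_*\le F(0,0)=O(1)$, so that $F(\theta,a)\le F_*+R$ forces $\|\theta\|,\|a\|=O(\sqrt P)$.

We apply Lemma~\ref{lem:gram} either to all $w\in G+\theta$ with $\vartheta=\theta$, or to all $w\in A_j$ with $\vartheta=\vartheta_j$, for every $j$. In each case, Fubini's theorem and Markov's inequality show that, with probability tending to one, its conclusions fail only for a set of $w$ of prior mass at most $N^{-P/2}$. We call \emph{bad} these weights and those outside $G+\CB$. By \eqref{iso}, the integral of $\mathcal L_w$ over bad weights is smaller than $e^{-KP}$, for every fixed $K$ and large $N$.

\emph{Lower bound.} Let $\theta$ be deterministic with $J(\theta)\le R$, and let $a$ minimize $F(\theta,\cdot)$. As in Lemma~\ref{lem:ulln}, $y-g_{\theta,a}$ is $o(1)$-close in mean square to a variable with bounded fourth moment. Its empirical second moment therefore differs from the true one by $o(1)$ in probability. Lemma~\ref{lem:gram}(a),(b) and \eqref{shift} give
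\begin{equation}\label{low}
\int_{G+\theta}\mathcal L_w\,d\gamma\ge(2\pi\tau^2)^{-P/2}e^{-P(F_*+J(\theta)+o(1))},
\end{equation}
where $o(1)$ is meant in probability.

\emph{Upper bound.} Fix $\eta'>0$. Let $w\in A_j$ not be bad, and take $a'$ from Lemma~\ref{lem:gram}(c). Then $\bar H_{\vartheta_j}(a')=O(P)$, so both $\|a'\|^2/P$ and the empirical risk of $g_{\vartheta_j,a'}$ are bounded by a constant. Apply Lemma~\ref{lem:ulln} with a sufficiently large $R$, so that the minimum there equals the population risk. We obtain
\begin{equation}\label{up}
\mathcal L_w\le(2\pi\tau^2)^{-P/2}\,e^{\|\vartheta_j\|^2/2}\,e^{-P(F(\vartheta_j,a')-\eta')} .
\end{equation}
Use $F\ge F_*$, integrate over $A_j$, and sum over the $e^{o(P)}$ cells. Together with \eqref{low} for a minimizer of $J$, this proves (i). Then (ii) follows from \eqref{low}, (i) and \eqref{opclose}.

The pair $(\vartheta_j,a')$ satisfies the last two requirements of (iii), by \eqref{opclose} and Lemma~\ref{lem:gram}(c). So if $w$ is not bad and violates (iii), then $F(\vartheta_j,a')>F_*+R$. Integrating \eqref{up} over such $w$ and dividing by $\mathcal Z$ proves (iii).

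For (iv), use (iii) with $(\eta/2,\eta)$ in place of $(\eta,R)$. A neighbourhood of a convex set is convex, and the functions $g_{\theta,a}$ involved are bounded in $L^2$. It therefore suffices to show that the exceptional set, of posterior mass at most $e^{-P\eta/2}$, contributes $o(1)$ to $\hat f$. We have
\[
\|\hat f_w\|_{L^2}\le\|\hat a\|\,\|\Phi_w\|_{L^2}\le N^{O(1)}(1+\|w\|)^L .
\]
Since $P\ge N^\delta$, this settles the region $\|w\|\le N^2$. The dimension of $w$ is $O(N^3)$ and the posterior density is at most $e^{O(P)}$, so the region $\|w\|>N^2$ contributes at most $e^{-cN^4}$. \qed

\subsection{Proof of Theorem \ref{thm:stair}}

If $s>1$, then $(s\eps^j)^2=(P/P_j)^{jL+1}$. So in all cases $s\eps^{p+1}$ is bounded by a negative power of $N$. Part (i) follows from Lemma~\ref{lem:poly} with $j=p+1$ and Theorem~\ref{thm:post}(iv).

From now on the masks are full. We regard $a$ as a filter $\theta_L$, so that $g_{\theta,a}=(\Theta_L\psi(u_\theta))(0)$. By Parseval's identity,
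\begin{equation}\label{pars}
\|\theta_\ell\|^2\ge\lambda_\ell C_\ell\sum_k\|\hat\Theta_\ell(k)\|_F^2\qquad(0\le\ell\le L).
\end{equation}
Any symbol with $\hat\Theta_\ell(-k)=\overline{\hat\Theta_\ell(k)}$, and with $\hat\Theta_\ell(0)=0$ if $\iota_\ell=1$, is realized by a filter for which \eqref{pars} is an equality.

Let $\pi=\mathsf P_{\le p}f^*$. We construct $(\theta,a)$ with
\begin{equation}\label{goal}
\|\theta\|^2+\|a\|^2=O(P_p)=o(P),\qquad\|g_{\theta,a}-\pi\|_{L^2}\to0 .
\end{equation}
This suffices. Indeed, if $g$ comes from a pair with $F\le F_*+o(1)$, then \eqref{goal} gives $\|f^*-g\|_{L^2}^2\le\|f^*-\pi\|_{L^2}^2+o(1)$. Also $g$ is $o(1)$-close to a polynomial of degree at most $p$. By Pythagoras' theorem $\|g-\pi\|_{L^2}\to0$, and Theorem~\ref{thm:post}(iv) applies.

The function $\pi$ is a polynomial with bounded coefficients in at most $m$ independent standard Gaussian variables, and it has the symmetry assumed for $f^*$. Powers of linear forms span the homogeneous polynomials. So $\pi-\pi(0)$ is a bounded combination of boundedly many powers $l(x)^j$, where the $l$ are linear forms in these variables with bounded coefficients, $1\le j\le p$, and $j$ is odd if $\iota=0$. Let $t=(n/N)^{1/(2pL+2)}$. By finite differences,
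\[
l^j=\frac1{\psi^{(j)}(0)\,t^j}\sum_{i=0}^j(-1)^{j-i}\binom ji\psi(itl)+O(t|l|^{j+1}).
\]
Hence, up to an error $O(t)$ in $L^2$,
\begin{equation}\label{fd}
\pi(x)-\pi(0)=\sum_cb_c\,\psi(t\,l_c(x)),\qquad l_c(x)=\sum_{k\in S_0}l_{c,k}\hat x(k).
\end{equation}
Here $b_c=O(t^{-p})$, $l_{c,k}=O(1)$, and the number of terms depends only on $m$ and $p$. We assign one channel of layer $L$ to each term.

Let the hidden symbols vanish outside $S_0$. On $S_0$, let their only nonzero entries be
\[
\hat\Theta_0(k)_{1}=\sqrt n\,t^{-p},\qquad\hat\Theta_\ell(k)_{11}=t^{-p}\ \ (1\le\ell\le L-2),\qquad\hat\Theta_{L-1}(k)_{c1}=t^{-p}l_{c,k}/\Gamma .
\]
Since $\sqrt n\,t^{-pL}=t\sqrt N$, we get $u_{\theta,c}(i)=t\,l_c(x(i+\cdot))$.

Let $S_1$ be the set of sums of at most $p$ elements of $S_0$, with $0$ removed if $\iota=1$. Put $\hat\Theta_L(k)_c=b_c1_{S_1}(k)$. The projection onto the frequencies in $S_1$ maps the field $i\mapsto\pi(x(i+\cdot))-\pi(0)$ to $i\mapsto\pi(x(i+\cdot))$, by the symmetry of $\pi$. Its convolution kernel has $\ell^1$ norm at most $|S_1|$. So \eqref{fd} and stationarity give $\|g_{\theta,a}-\pi\|_{L^2}=O(t)$. The squared norm of the weights is $O(nt^{-2p})=O(P_p)$, which proves \eqref{goal}. \qed

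\subsection{Proofs of Theorems \ref{thm:output} and \ref{thm:sharp}}

Both theorems follow from the exact cost of producing the functions $e_i$.

\begin{lemma}\label{lem:cost}
Let $k_1,\dots,k_m$ be unrelated.
\begin{enumerate}
\item[(a)] If $\|\theta\|\lesssim\sqrt P$, then for every $a$,
\[
\tfrac12(\|\theta\|^2+\|a\|^2)\ge(1-o(1))\sum_iv_i\,|\langle g_{\theta,a},e_i\rangle|^{\zeta_i}.
\]
\item[(b)] Fix $t_1,\dots,t_m\in\R$, and suppose that $v_i=O(P)$ whenever $t_i\ne0$. Then there is $(\theta,a)$ with $\|g_{\theta,a}-\sum_it_ie_i\|_{L^2}\to0$ and
\[
\tfrac12(\|\theta\|^2+\|a\|^2)\le\sum_iv_i|t_i|^{\zeta_i}+o(P).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider one pair $(k,p)=(k_i,p_i)$. Write $z=z_k$ and $A=\hat\Theta_{L-1}(k)\cdots\hat\Theta_0(k)\in\mathbb C^{C_L}$. The Wirtinger derivative $\partial_zu_\theta=\Gamma\sqrt{\rho_k/N}\,A\chi_k$ does not depend on $x$. Gaussian integration by parts and stationarity give
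\[
\E[g_{\theta,a}\bar z^p]=\E[\partial_z^pg_{\theta,a}]
=\big(\Gamma\sqrt{\rho_k/N}\big)^p\sum_c\hat\Theta_L(pk)_c\,A_c^p\;\E\psi^{(p)}(u_{\theta,c}(0)).
\]
By Lemma~\ref{lem:poly}, the last expectation is $(1+o(1))\psi^{(p)}(0)$, uniformly in $c$. Put
\[
E_\ell=\lambda_\ell C_\ell\|\hat\Theta_\ell(k)\|_F^2\ \ (\ell<L),\qquad E_L=\lambda_LC_L\|\hat\Theta_L(pk)\|_F^2,\qquad E^{(i)}=\sum_{\ell=0}^LE_\ell .
\]
We have $\sum_c|\hat\Theta_L(pk)_c||A_c|^p\le\|\hat\Theta_L(pk)\|\,\|A\|^p$. Therefore
\[
\langle g_{\theta,a},e_i\rangle^2\le(1+o(1))\,\frac{2\psi^{(p)}(0)^2}{p!}\Big(\frac{\Gamma^2\rho_k}N\Big)^p\frac{E_L}{\lambda_LC_L}\prod_{\ell<L}\Big(\frac{E_\ell}{\lambda_\ell C_\ell}\Big)^p .
\]
For given $E^{(i)}$, the product is largest when
\begin{equation}\label{optsplit}
E_L=\frac{E^{(i)}}{pL+1},\qquad E_\ell=\frac{pE^{(i)}}{pL+1}\quad(\ell<L).
\end{equation}
By \eqref{speed}, the right-hand side is then $(1+o(1))(E^{(i)}/v_i)^{pL+1}$. The frequencies $\pm k_i$ are distinct, and so are the $\pm p_ik_i$. Thus \eqref{pars} gives $\sum_iE^{(i)}\le\frac12(\|\theta\|^2+\|a\|^2)$, and (a) follows.

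(b) Discard the indices with $t_i=0$, and put $E^{(i)}=\max\{v_i|t_i|^{\zeta_i},P/\log N\}$. Use only the first channel of each layer. Give the hidden symbols positive values at $\pm k_i$, as prescribed by \eqref{optsplit}, and let them vanish elsewhere. Then
\[
u_\theta=\sum_i\omega_i\big(z_{k_i}\chi_{k_i}+\overline{z_{k_i}\chi_{k_i}}\big),\qquad
\omega_i=\Gamma\sqrt{\rho_{k_i}/N}\prod_{\ell<L}\hat\Theta_\ell(k_i).
\]
Since $v_i=O(P)$ we have $P\ge n$ for large $N$, and so $\eps\lesssim|\omega_i|\lesssim\eps$. Give the readout the symbol
\[
b_i=\frac{t_i\sqrt{p_i!/2}}{\psi^{(p_i)}(0)\,\omega_i^{p_i}}\quad\text{at }\pm p_ik_i .
\]
Because $t_i^2\le(E^{(i)}/v_i)^{p_iL+1}$, the computation in (a) shows that $\lambda_LC_Lb_i^2\le E^{(i)}/(p_iL+1)$. Hence $\frac12(\|\theta\|^2+\|a\|^2)\le\sum_iE^{(i)}$, as required.

To compute the contribution of $b_i$ to the output, expand $\psi(u_\theta)$ to order $p_i$. As the frequencies are unrelated, the only product of at most $p_i$ characters $\chi_{\pm k_j}$ that equals $\chi_{p_ik_i}$ is $\chi_{k_i}^{p_i}$. The contribution is therefore
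\[
b_i\,\frac{2\psi^{(p_i)}(0)}{p_i!}\,\omega_i^{p_i}\re z_{k_i}^{p_i}+O\big(|b_i|\,\|u_\theta\|_\infty^{p_i+1}\big).
\]
The main term is $t_ie_i$, and the remainder has $L^2$ norm $\lesssim\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:output}]
Take $P=\lceil v_{k,p}\rceil$, and write $e=e_{k,p}$ and $\zeta=\zeta_p$. Suppose that Proposition~\ref{prop:dec} applies to $w$ and $\vartheta$. By \eqref{opclose}, given $w$, the variable $\langle f-g_{\vartheta,a},e\rangle$ is centered Gaussian with variance $o(1/P)$. It exceeds a fixed $\eta>0$ in absolute value only with superexponentially small probability.

Let $t>\eta$, and let $a_j$ be the shortest readout with $\langle g_{\vartheta_j,a_j},e\rangle=t-\eta$. If there is none, put $\|a_j\|=\infty$. Up to superexponentially small terms, \eqref{iso} and Lemmas~\ref{lem:cover} and \ref{lem:cost}(a) give
\[
\PP(|\langle f,e\rangle|\ge t)\le\sum_j2e^{-(\|\vartheta_j\|^2+\|a_j\|^2)/2}\le e^{-P((t-\eta)^\zeta-o(1))}.
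\]
The rate function is even and increasing in $|t|$, so this is the upper bound for closed sets.

For the lower bound, fix $t\in\R$ and take $(\theta,a_0)$ from Lemma~\ref{lem:cost}(b). The symmetric set $\{a:|\langle g_{\theta,a},e\rangle|\le\eta\}$ has probability at least $1/2$, because $\|\Psi_\theta\|_{L^2}\to0$. Its translate by $a_0$ has probability at least $\frac12e^{-\|a_0\|^2/2}$. Restricting $w$ to $G+\theta$ and using \eqref{shift}, we obtain
\[
\PP(|\langle f,e\rangle-t|\le3\eta)\ge e^{-P(|t|^\zeta+o(1))}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let
\[
\varphi_i(t)=\alpha_i^{-1}|t|^{\zeta_i}+\frac{(t-t_i^*)^2}{2\tau^2},\qquad F_0=\frac{\E(y-f^*)^2}{2\tau^2},
\]
with the convention $\infty\cdot0=0$. Lemma~\ref{lem:cost}(b) gives $\limsup(F_*-F_0)\le\sum_i\min\varphi_i$.

Conversely, let $F(\theta,a)\le F_*+o(1)$, and write $g_{\theta,a}=\sum_it_i'e_i+g^\perp$ with $g^\perp$ orthogonal to the $e_i$. The $t_i'$ are bounded. Along any subsequence on which they converge, Lemma~\ref{lem:cost}(a) gives
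\[
\liminf\Big(F(\theta,a)-F_0-\frac{\|g^\perp\|_{L^2}^2}{2\tau^2}\Big)\ge\sum_i\varphi_i(\lim t_i').
\]
So $\|g^\perp\|_{L^2}\to0$, and every limit point of $t_i'$ minimizes $\varphi_i$. By Theorem~\ref{thm:post}(iv), it remains to show that the minimizer is unique and to identify it.

The cases $\alpha_i\in\{0,\infty\}$ are clear. Otherwise drop the index $i$. Negative $t$ are never optimal. For $t>0$, the inequality $\varphi(t)<\varphi(0)$ is equivalent to
\[
\alpha\,t^{1-\zeta}(t^*-t/2)>\tau^2 ,
\]
and likewise with equality. The left-hand side is largest at $t=\frac{2-2\zeta}{2-\zeta}t^*=(1-\frac1{pL})t^*$, where it equals $\tau^2\alpha/\alpha^c$. So $0$ is the unique minimizer if $\alpha<\alpha^c$. At $\alpha=\alpha^c$ there is exactly one other minimizer, $(1-\frac1{pL})t^*$. If $\alpha>\alpha^c$, every minimizer is positive. Since $\varphi'$ is strictly convex on $(0,\infty)$ and tends to $+\infty$ at both ends, the minimizer is then its largest zero.
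\end{proof}

\section{Conclusions}

When the filters of a deep Bayesian CNN are large, its deviations from typical behaviour are resonances between layers. They are cheap enough to be selected by far fewer observations than there are pixels. The posterior is then described by the deterministic problem \eqref{F}, and for full masks this problem produces infinitely many learning transitions, at the scales \eqref{Pp}.

These results complement those of \cite{BDL} and do not contain them, since the filter size must diverge and must be polynomially larger than the number of channels. The inputs are Gaussian, and the explicit learning curves concern full masks and Fourier-sparse targets. The thresholds accumulate at $n(N/n)^{1/L}$, where the amplified signal in the last hidden layer becomes of order one and our expansion stops. The behaviour at and beyond that scale, and the explicit solution of \eqref{F} for local masks, remain open.

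\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:typical}]
We show that (a)--(c) hold with $\gamma$-probability tending to one. Inner regularity then provides the compact set $G$.

The real and imaginary parts of $\hat B_\ell(k)$ are matrices with i.i.d.\ centered Gaussian entries of variance at most $(\lambda_\ell C_\ell)^{-1}$. Each has norm at most
\[
(\lambda_\ell C_\ell)^{-1/2}\big(\sqrt{C_\ell}+\sqrt{C_{\ell+1}}+\log N\big),
\]
except with probability $e^{-(\log N)^2/2}$. A union bound over $k$ and $\ell$ proves (a).

Let $V_0=D_0x$, let $V_\ell=D_\ell\sigma(h_b^\ell)$ for $\ell\ge1$, and put $\nu_{\ell+1}=\|V_\ell\|_{L^2}$. We expose the layers one at a time and prove inductively that
\begin{equation}\label{nu}
|\nu_{\ell+1}-\sqrt{q_{\ell+1}}|\lesssim\sqrt{n/N}.
\end{equation}
For $\ell=0$ the left-hand side is zero. Suppose that $\ell<L$, and fix $b_0,\dots,b_{\ell-1}$ satisfying the operator norm bounds and \eqref{nu}. Write $V=V_\ell$ and $\nu=\nu_{\ell+1}$.

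The vector $V$ is centered. For $\ell\ge1$ this follows from stationarity if $\iota=1$, and from oddness if $\iota=0$. It is Lipschitz in $x$ with constant $\lesssim N^{-1/2}$. By the Poincar\'e inequality,
\begin{equation}\label{V}
\|V\|_{\rm op}\lesssim N^{-1/2},\qquad\big\|\,\|V\|-\nu\,\big\|_{L^2}\lesssim N^{-1/2}.
\end{equation}
For every $i$, the variable $h^{\ell+1}_{b,c}(i)$ has the law of $\langle\xi,V\rangle$, where $\xi=b_{\ell,c}$. By the first bound in \eqref{V}, the three functions
\[
\xi\mapsto\E_x\sigma(\langle\xi,V\rangle+t),\qquad\xi\mapsto\|\sigma(\langle\xi,V\rangle)\|_{L^2},\qquad\xi\mapsto\|\langle\xi,V\rangle\|_{L^2}
\]
are Lipschitz with constant $\lesssim N^{-1/2}$. When $\xi$ is also random, $\langle\xi,V\rangle$ has the law of $\|V\|Z$. By the second bound in \eqref{V}, the mean of the first function and the quadratic means of the other two are within $\lesssim N^{-1/2}$ of
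\[
\E\sigma(\nu Z+t),\qquad\|\sigma(\nu Z)\|_2,\qquad\nu ,
\]
respectively. By concentration and a union bound, with probability tending to one the three functions are themselves within $\lesssim N^{-1/2}$ of these values, for all channels $c$ and all $t\in N^{-1}\mathbb Z\cap[-N,N]$.

The first estimate extends to all $|t|\le N$ because $\sigma$ is Lipschitz. For $|t|>N$ the difference is $O(1)$, which is $O(|t|/N)$. With \eqref{taylor} and \eqref{nu}, this proves (b) at layer $\ell+1$, for $\bar\sigma_{\ell+1}=\E\sigma(\nu Z)$. The third estimate, for $\ell=0$, is the first part of (c).

Let $Y_c$ be the average of $\sigma(h^{\ell+1}_{b,c})$ over $\CM_{\ell+1}$. By stationarity,
\[
\nu_{\ell+2}^2=\frac1{\lambda_{\ell+1}C_{\ell+1}}\sum_c\Big[\Var_x\sigma\big(h^{\ell+1}_{b,c}(0)\big)-\iota\Var_xY_c\Big].
\]
By the estimates above and \eqref{nu}, the first variance is within $\lesssim\sqrt{n/N}$ of $\Var\sigma(\sqrt{q_{\ell+1}}Z)$. The second is $\lesssim n/N$ by (a) and the Poincar\'e inequality. This proves \eqref{nu} at the next level. Since $V_L=\Phi_b$, the case $\ell=L$ of \eqref{nu} is the second part of (c).
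\end{proof}

\end{document}
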